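# Minimax estimation of optimal treatment values with many arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the number of treatment arms affects estimation of the optimal treatment value. There are $n$ observations, $d$ covariate cells, $K$ arms with propensities of order $1/K$, and a binary outcome. Write $L=\log(ed)$ and fix $\gamma\in(0,1]$. For every sample size and every $2\le K\le 2L^{2-\gamma}$, the minimax squared risk has order

$$\min\left\{1,\ \frac{dK}{nL}+\frac{K}{L^2}\log^2\left(1+\sqrt{\frac{d\sqrt K\,L}{n}}\right)\right\}.$$

The risk is $dK/(nL)$ near the consistency boundary and $dK^{3/2}/(nL)$ in large samples. Between these regimes lies a plateau on which more data help only logarithmically. The estimator lifts a polynomial derived from bounded-error quantum search. The lower bound uses a multiscale family of priors with prescribed spectral gaps. The two bounds match up to constants.

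## 1 Introduction

The optimal treatment value is the mean outcome obtained by giving each covariate cell its best arm. For two arms and $d$ cells, CausalSmith [2026] proved that its minimax squared risk has order $\min\{1,d/(nL)\}$, where $L=\log(ed)$. A growing number of arms is outside the scope of that paper.

We ask what additional arms cost, and whether the cost is the same at every level of accuracy. Counting parameters suggests the rate $dK/(nL)$. This count is correct at coarse accuracy and too optimistic by a factor $\sqrt K$ at fine accuracy. Define

$$r_1=\frac{dK}{nL},\qquad r_2=\frac{K}{L^2}\log^2\left(1+\sqrt{\frac{d\sqrt K\,L}{n}}\right).$$

Theorem 3 shows that the minimax risk has order $\min\{1,r_1+r_2\}$ whenever $2\le K\le2L^{2-\gamma}$. This gives three regimes.

| Observations per cell | Order of the minimax risk |
|---|---|
| $n/d\le L/\log^2(eK)$ | $\min\{1,\ dK/(nL)\}$ |
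| $L/\log^2(eK)\le n/d\le\sqrt K\,L$ | $(K/L^2)\log^2(ed\sqrt K\,L/n)$ |
| $n/d\ge\sqrt K\,L$ | $dK^{3/2}/(nL)$ |

Across the middle regime the sample grows by a factor $\sqrt K\log^2(eK)$, while the risk falls only by a factor of order $\log^2(eK)$. For bounded $K$ the three regimes merge, so the plateau cannot be seen with two arms.

The estimator explains the square root. Averaging over $d$ cells allows the variance in each cell to be inflated by $e^{cL}$. A tensor polynomial divides this budget among all $K$ arms. We approximate the maximum by a polynomial whose terms each place an appreciable degree on only about $\sqrt K$ arms. Each such arm then receives a budget of order $L/\sqrt K$.

The converse has two parts. The term $r_2$ persists when the covariate distribution and propensities are known. The term $r_1$ is obtained by letting the cell masses vary. Both parts use one family of priors, built to avoid any loss of powers of $\log K$.

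Sections 2–5 cover earlier work, the model, the results and their limits. The appendices contain the proofs.

## 2 Related work

Optimal values are benchmarks in treatment choice [Manski, 2004], and ties between arms make them nonregular [Luedtke and van der Laan, 2016]. The closest result is the two-arm theorem of CausalSmith [2026]. We adopt its use of Jackson kernels, pilot samples, factorial lifts and clipping. Koch et al. [2026] estimate the value of a binary choice in a Gaussian sequence model. Kong et al. [2020] allow several arms under linear reward models. Zeng et al. [2024] and Kramer et al. [2026] study treatment-specific means with many cells and many treatments, respectively.

Polynomial estimators and moment-matching converses for nonsmooth functionals go back to Lepski et al. [1999] and Cai and Low [2011]. Jiao et al. [2015] and Wu and Yang [2016] developed them for large alphabets. Jiao et al. [2017, 2018] treat the binary Bayes error and the $L_1$ distance, both of which compare two numbers per cell. Issa et al. [2020] bound the sample complexity of maximal leakage, which involves a maximum over many rows. Their lower bound uses only two distinct rows. None of these results determines the joint dependence on $n$, $d$ and $K$.

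The square root originates in the approximate degree of the OR function [Nisan and Szegedy, 1994] and in quantum search [Grover, 1996]. Quantum algorithms yield bounded polynomials [Beals et al., 2001]. **The recursion in Lemma 1 is a polynomial form of the search algorithm of Høyer, Mosca and de Wolf [2003]**, which alternates amplification with error reduction. Wang [2026] applies quantum arguments to other functional estimation problems.

Our two-layer priors resemble composed dual polynomials [Bun and Thaler, 2015]. Sharp composition theorems for OR [Ben-David et al., 2018] concern total degree. In large samples our statistical cost is instead the sum of squared armwise degrees, which calls for the different construction in Lemma 5. Lemma 8 uses the incomplete-polynomial phenomenon of Lorentz [1977], and the reweighting of cell masses follows Wu and Yang [2016].

## 3 Setup and assumptions

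Fix $\epsilon,\gamma\in(0,1]$. Throughout,

$$n\ge1,\qquad d\ge2,\qquad L=\log(ed),\qquad 2\le K\le2L^{2-\gamma},\qquad \ell=L/\sqrt K. \tag{1}$$

Positive constants $c,C$ depend at most on $\epsilon$ and $\gamma$. Projection onto an interval $I$ is written $\Pi_I$. For a signed measure, $\|\cdot\|$ is its total absolute mass.

**Assumption 1** (Sampling). *The triples $(X_i,A_i,Y_i)\in[d]\times[K]\times\{0,1\}$, $i\le n$, are i.i.d. with law $\mathbb P$.*

Write $p_x=\mathbb P(X=x)$, $\pi_{ax}=\mathbb P(A=a\mid X=x)$ and $\mu_{ax}=\mathbb P(Y=1\mid A=a,X=x)$. All three are unknown.

**Assumption 2** (Balanced overlap). *If $p_x>0$, then $\epsilon/K\le\pi_{ax}\le1/(\epsilon K)$ for every $a$.*

For $K=2$ this is exactly the overlap condition of CausalSmith [2026] with constant $\epsilon/2$.

**Definition 1** (Value and minimax risk). *Let $\mathcal D_{d,K,\epsilon}$ be the set of laws satisfying Assumption 2. Put*

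$$\Psi(\mathbb P)=\sum_{x=1}^dp_x\max_{a\in[K]}\mu_{ax},\qquad \mathfrak R_{n,d,K,\epsilon}=\inf_{\widehat V}\sup_{\mathbb P\in\mathcal D_{d,K,\epsilon}}E_{\mathbb P}\{\widehat V-\Psi(\mathbb P)\}^2.$$

If $Y=Y(A)$ and $Y(a)\perp A\mid X$, then $\mu_{ax}=E\{Y(a)\mid X=x\}$, so $\Psi$ is the causal oracle value.

## 4 Main results

We first describe the polynomial used within one cell.

**Definition 2** (Maximum ratio and factorial lift). *For a nonnegative table $u=(u_{ay})_{a\in[K],\,y\in\{0,1\}}$, let*

$$\mu_a(u)=\frac{u_{a1}}{u_{a0}+u_{a1}},\qquad M(u)=\max_a\mu_a(u),$$

*with $0/0=0$. The degree vector of a polynomial $P$ lists its degree in each variable. The lift $\mathcal U_\Lambda P(N)$ replaces each monomial $\prod_bu_b^{j_b}$ of $P$ by $\prod_b(N_b)_{j_b}/\Lambda^{j_b}$, where $(N)_j$ is the falling factorial.*

For independent counts $N_b\sim\mathrm{Pois}(\Lambda u_b)$, the lift is unbiased for $P(u)$.

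**Proposition 1** (Polynomial for the maximum). *Let $\zeta=\epsilon^2/1024$. There is $C_0\ge1$ such that, for all $m,W>0$ and $t_0\in\mathbb R$, some polynomial $f=f_{m,t_0,W}$ in $2K$ variables has the following properties.*

- ***(Range.)*** *$t_0\le f\le t_0+W$ on $[0,1]^{2K}$.*
- ***(Accuracy.)*** *$|f(u)-M(u)|\le4/m$ if $u\in[0,1]^{2K}$, $\min_a(u_{a0}+u_{a1})\ge\zeta$ and $M(u)\in[t_0,t_0+W]$.*
- ***(Expansion.)*** *$f=t_0+\sum_\alpha c_\alpha P_\alpha$, where $\sum_\alpha|c_\alpha|\le W(2+mW)^{C_0\sqrt K}$. Each $P_\alpha$ is bounded by one on the cube, and its degree vector $j$ satisfies*
$$\|j\|_1\le C_0m\sqrt K,\qquad \|j\|_2^2\le C_0m^2\sqrt K.$$

To apply this polynomial, one needs the cell mass up to a constant factor. A pilot count supplies it in heavy cells. In light cells we use a polynomial partition of unity over the possible masses.

**Algorithm 1** (Amplified Jackson factorial estimator). The tuning constants are $\kappa\in(0,1)$ and $d_0$. Put $\bar n=n/6$, $S=200L$ and $B=e^{L/4}$.

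1. Draw $N^\circ\sim\mathrm{Pois}(n/2)$. If $N^\circ>n$ or $n<dK/L$, output $1/2$. Otherwise assign each of the first $N^\circ$ observations uniformly at random to a pilot, a mass or an evaluation sample.

2. In cell $x$, let $\widetilde N$ be the pilot table, $\tilde s$ its total and $\widetilde M=M(\widetilde N)$. Let $N'$ be the total count in the mass sample, and $N$ the evaluation table. If $d<d_0$, set $T_x=\tilde s\widetilde M$ and go to step 5.

3. If $\tilde s>S/4$, the cell is *heavy*. Set
$$\Lambda=\frac{4\tilde s}{\epsilon K},\qquad h=\min\Big\{1,\frac{70}{\epsilon}\sqrt{L/\Lambda}\Big\},\qquad m=\frac{\kappa\ell}{\log(1+\sqrt{\ell/\Lambda})},$$
$$\widehat M=\Pi_{[\widetilde M-Bh,\,\widetilde M+Bh]}\big\{\mathcal U_\Lambda f_{m,\widetilde M-h,2h}(N)\big\},\qquad T_x=N'\widehat M.$$

4. Otherwise the cell is *light*. Let $I=\lfloor\log_2(\kappa\ell)\rfloor$. For $0\le i\le I+1$, set
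$$m_i=\frac{\kappa\ell}{2^i+\log K},\qquad \Lambda_i=\frac{32S}{4^i\epsilon K},\qquad k_i=\lceil2C_0\kappa L2^{-i}\rceil,\qquad f_i=f_{m_i,0,1}.$$
Define polynomials on $[0,1]$ by
$$\varphi_i(\sin^2\theta)=\Big\{\frac{\sin(2^i\theta)}{2^i\sin\theta}\Big\}^2,\qquad \chi_i=\Pr\{\mathrm{Bin}(2k_i+1,\varphi_i)>k_i\},$$
and $\omega_i(t)=St\{\chi_i(t)-\chi_{i+1}(t)\}$. Set
$$T_x=\Pi_{[-B,B]}\Big\{\sum_{i=0}^I\mathcal U_S\omega_i(N')\,\mathcal U_{\Lambda_i}f_i(N)\Big\}.$$

5. Output $\Pi_{[0,1]}(\sum_xT_x/\bar n)$.

The estimator $\widehat V^{\mathrm{AJ}}$ is the average of this output over the auxiliary randomization.

**Theorem 1** (Upper bound). *There are $\kappa$ and $d_0$, depending only on $\epsilon$ and $\gamma$, such that under (1),*

$$\sup_{\mathbb P\in\mathcal D_{d,K,\epsilon}}E_{\mathbb P}\{\widehat V^{\mathrm{AJ}}-\Psi(\mathbb P)\}^2\le C\min\{1,r_1+r_2\}.$$

The converse already holds in a uniformly randomized experiment.

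**Theorem 2** (Lower bound). *Under (1), every estimator has worst-case squared risk at least*

- ***(Known masses.)*** *$c\min\{1,r_2\}$ over laws with $p_x=1/d$ and $\pi_{ax}=1/K$;*
- ***(Unknown masses.)*** *$c\min\{1,r_1+r_2\}$ over laws with $\pi_{ax}=1/K$.*

**Theorem 3** (Matched minimax frontier). *Under (1),*

$$c\min\{1,r_1+r_2\}\le\mathfrak R_{n,d,K,\epsilon}\le C\min\{1,r_1+r_2\}.$$

**Theorem 4** (Regimes and consistency). *Under (1), the minimax risk has the orders tabulated in Section 1. Along sequences $(d_n,K_n)$ satisfying (1), it tends to zero if and only if $d_nK_n=o\{n\log(ed_n)\}$.*

## 5 Discussion and limitations

The plateau reflects the price of polynomial degree. With $\lambda=n/(dK)$ observations per arm and cell, degree $m$ in one arm costs about $m\log(1+m/\lambda)$ on the log-variance scale (Lemma 2). Equating this cost with the budget $L/\sqrt K$ gives squared bias $m^{-2}\asymp r_2$. When $\lambda<m$, additional data raise the affordable degree only through the logarithm.

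Theorem 2 also limits the value of auxiliary information. Once $n/d\ge L/\log^2(eK)$, knowing the covariate distribution and all propensities does not improve the minimax order.

### 5.1 Limitations and future work

The constants depend on $\gamma$, and the theorems do not cover $K$ of order $L^2$ or larger. The upper bound uses both sides of Assumption 2. We do not determine the rate when propensities are only bounded below. The estimator establishes the rate, but its constants are not tuned for practical use.

# Appendices

## A Analytic ingredients for the upper bound

For $z\in\mathbb C$, define $\mathcal G(z)\ge0$ by $\cosh\mathcal G(z)=|z|+|1-z|$. Let $P$ have degree at most $j$ and satisfy $|P|\le1$ on $[0,1]$. Bernstein's growth inequality and Markov's inequality [DeVore and Lorentz, 1993, Chapter 4] give

$$|P(z)|\le e^{j\mathcal G(z)},\qquad |P(U)|\le(4U)^j\quad(U\ge1),\qquad \sup_{[0,1]}|P'|\le2j^2. \tag{2}$$

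For nonnegative tables $u,u'$ with $u_{a0}+u_{a1}>0$,

$$|\mu_a(u')-\mu_a(u)|\le\frac{|u'_{a0}-u_{a0}|+|u'_{a1}-u_{a1}|}{u_{a0}+u_{a1}}. \tag{3}$$

Indeed, with $\xi=\mu_a(u')$, we have $(u_{a0}+u_{a1})\{\mu_a(u)-\xi\}=(1-\xi)(u_{a1}-u'_{a1})-\xi(u_{a0}-u'_{a0})$.

**Lemma 1** (Amplification polynomial). *Let $J$ be the least integer with $9^{J-1}\ge K$. For variables $b_{aj}$, $a\in[K]$, $j\in[J]$, put $z_j=\sum_ab_{aj}$ and*

$$w_1=1/K,\qquad \beta_j=z_jw_j,\qquad w_{j+1}=w_j(3-4\beta_j)^2,\qquad F=\prod_{j=1}^J(1-\beta_j)^{16}.$$

- ***(Values.)*** *Suppose the variables are bits with $b_{a1}\ge\dots\ge b_{aJ}$ for every $a$. Then $0\le F\le1$ and $1-F\le(16/K)\sum_j9^{j-1}z_j$. If $z_J\ge1$, then $F\le e^{-4}$.*
- ***(Expansion.)*** *The absolute coefficients of $F$ sum to at most $e^{C\sqrt K}$. Each monomial contains at most $216\sqrt K\,3^{-j}$ of the variables $b_{1j},\dots,b_{Kj}$.*

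*Proof.* If $\beta=\sin^2\phi$, then $\beta(3-4\beta)^2=\sin^23\phi$. Since $z_{j+1}\le z_j$, induction gives $\beta_j\in[0,1]$ and $w_j\le9^{j-1}/K$. Hence $0\le 1-F\le\min\{1,16\sum_j\beta_j\}$, which proves the first two claims.

If $z_J\ge1$ and $\sum_j\beta_j<1/4$, then

$$\beta_J\ge w_J=\frac{9^{J-1}}K\prod_{j<J}(1-4\beta_j/3)^2\ge1-\tfrac83\cdot\tfrac14=\tfrac13,$$

a contradiction. Thus $z_J\ge1$ implies $F\le e^{-16\sum_j\beta_j}\le e^{-4}$.

Let $|\cdot|_1$ be the sum of absolute coefficients, and put $v_j=7^{3^{j-1}}/7$. Since $|z_j|_1=K$ and $v_j(3+4v_j)^2\le49v_j^3=v_{j+1}$, induction gives $K|w_j|_1\le v_j$. Therefore $|1-\beta_j|_1\le7^{3^{j-1}}$ and $|F|_1\le7^{8\cdot3^J}$.

The degree of $\beta_l$ in $z_j$ is zero for $l<j$ and at most $3^{l-j}$ for $l\ge j$. So $F$ has degree at most $24\cdot3^{J-j}$ in $z_j$. Finally, $3^J\le9\sqrt K$. $\square$

**Lemma 2** (Second moment of a lift). *Let $P$ be bounded by one on the unit cube, with degree vector $j$. Let $N_b\sim\mathrm{Pois}(\Lambda u_b)$ be independent. If every $u_b\le1/2$, then*

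$$E\{\mathcal U_\Lambda P(N)\}^2\le\prod_b(1+41j_b/\Lambda)^{j_b}.$$

*If every $u_b\le U/2$ for some $U\ge1$, the bound holds with the extra factor $(4U)^{2\|j\|_1}$.*

*Proof.* In one variable, the lift of $e^{t(\,\cdot\,-u)}$ is $e^{-tu}(1+t/\Lambda)^N$. The product of two such lifts, at $t$ and $t'$, has mean $e^{tt'u/\Lambda}$. So the lifts of $(\,\cdot\,-u)^r$ are orthogonal, with second moments $r!(u/\Lambda)^r$. Taylor expansion at $u$ gives

$$E(\mathcal U_\Lambda P)^2=\sum_\alpha\frac{\{\partial^\alpha P(u)\}^2}{\alpha!}\Big(\frac u\Lambda\Big)^\alpha .$$

For scalar $0<u\le1/2$ and complex $w$, apply $|z|\le(t^2+|z|^2)/(2t)$ with $t=u$ and $t=1-u$. This gives $|u+w|+|1-u-w|\le1+|w|^2/u$, and hence $\mathcal G(u+w)\le|w|\sqrt{2/u}$. For a univariate polynomial of degree $j$, (2) and Cauchy's estimate on the circle of radius $r\sqrt{u/2}/j$ now give

$$u^r\{P^{(r)}(u)\}^2\le(2e^2j^2)^r\sup_{[0,1]}P^2 .$$

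This also holds at $u=0$. Apply it in each variable in turn. The first claim follows from $j^r/r!\le e^r\binom jr$ for $r\le j$ and from $2e^3<41$.

For the second claim, apply the first to $P(U\,\cdot)/(4U)^{\|j\|_1}$ with intensity $\Lambda U$. This polynomial is bounded by one on the cube, by (2). $\square$

**Lemma 3** (Light-cell approximation). *Let $v$ be a nonnegative table with total $s\in(0,S]$ and $\epsilon s/K\le v_{a0}+v_{a1}\le s/(\epsilon K)$ for all $a$. If $\kappa\ell\ge1$, the polynomials of step 4 satisfy*

$$\Big|\sum_{i=0}^I\omega_i(s/S)f_i(v/\Lambda_i)-sM(v)\Big|\le\frac C{\kappa^2}\Big\{\sqrt{\frac{sK}L}+\frac KL+\frac{s\log K}\ell\Big\}.$$

*Each $\omega_i$ is bounded by $S$ on $[0,1]$ and has degree at most $C\kappa L$. The constants do not depend on $\kappa$.*

*Proof.* The degree of $\varphi_i$ is $2^i-1$, so that of $\chi_i$ is at most $(2k_i+1)(2^i-1)$. Since $2^I\le\kappa L$ and $0\le\chi_i\le1$, the claims about $\omega_i$ follow.

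Evaluate $\varphi_i$ and $\chi_i$ at $s/S$, and put $x_i=4^is/S$. By definition $\varphi_i\le1/x_i$. Markov's inequality for $2\varphi_i-1$, with $\varphi_i(0)=1$, gives $1-\varphi_i\le x_i$. A union bound yields $\chi_i\le(4/x_i)^{k_i+1}$ and $1-\chi_i\le(4x_i)^{k_i+1}$. Thus, with $k=k_{i+1}$,

$$|\chi_i-\chi_{i+1}|\le\min\{1,16x_i,4/x_i\}^{k+1}.$$

Both $m_i$ and the total degree of $f_i$ are at most $k$. The table $u=v/\Lambda_i$ has entries at most $x_i/32$ and row sums at least $\epsilon^2x_i/32$. There are three cases.

- If $1/32\le x_i\le32$, Proposition 1 gives $|f_i(u)-M(v)|\le4/m_i$.
- If $x_i<1/32$, then $|f_i(u)-M(v)|\le1$.
- If $x_i>32$, applying (2) along the ray through $u$ gives $|f_i(u)-M(v)|\le2(x_i/8)^k$.

Since $2^{-k}\le1/m_i$, in every case

$$|\chi_i-\chi_{i+1}|\,|f_i(u)-M(v)|\le C\min\{x_i,1/x_i\}\,\frac{2^i+\log K}{\kappa\ell}.$$

The $x_i$ form a geometric sequence, and $2^i=\sqrt{x_iS/s}$. So the sum over $i$ is at most $C(\sqrt{S/s}+\log K)/(\kappa\ell)$. Multiply by $s$. Because $\chi_0=1$, the only remaining error is $s\chi_{I+1}M(v)\le S4^{-I}\le CK/(\kappa^2L)$. $\square$

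## B Moment matching and lower-bound details

Let $\mathcal B_D$ be the class of entire functions of exponential type at most $D$ that are bounded on $\mathbb R$. Its members satisfy $|\phi(z)|\le e^{D|\operatorname{Im}z|}\sup_{\mathbb R}|\phi|$ [Boas, 1954, Theorem 6.2.4].

**Definition 3** (Spectral gap). *A finite signed measure $\rho$ on $\mathbb R$ has gap $D$ if $\int\phi\,d\rho=0$ for all $\phi\in\mathcal B_D$.*

Fix a real even Schwartz function $\Theta$ whose Fourier transform is supported in $[-1,1]$ and equals one near $[-1/2,1/2]$. Put $\Theta_D(t)=D\Theta(Dt)$. By the Paley–Wiener–Schwartz theorem, $\Theta_D*F\in\mathcal B_D$ for bounded $F$, and $\Theta_{2D}*\phi=\phi$ for $\phi\in\mathcal B_D$.

**Lemma 4** (Gaps and analyticity). *Let countably many functions $F_b$ be analytic in $|\operatorname{Im}z|<Y$, with $\sum_b|F_b|\le H$ there. If $\rho$ has gap $D$, then*

$$\sum_b\Big|\int F_b\,d\rho\Big|\le eH\|\rho\|e^{-c_0DY},$$

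*where $c_0>0$ is absolute.*

*Proof.* By taking finite combinations with unimodular coefficients, it suffices to treat one function $F$. Put $\mathcal TF=F-\Theta_D*F$ and $C_\Theta=\int|t\Theta(t)|\,dt$. Then $\int F\,d\rho=\int\mathcal T^rF\,d\rho$ for every integer $r\ge0$.

On $\mathbb R$ we have $\sup|\mathcal TF|\le(C_\Theta/D)\sup|F'|$, and $\mathcal T$ commutes with differentiation. Cauchy's estimate therefore gives $\sup|\mathcal T^rF|\le H\{C_\Theta r/(DY)\}^r$. Take $r=\lfloor DY/(eC_\Theta)\rfloor$. $\square$

The next family moves mass of order $z^2$ across a threshold. Its low-frequency components vary slowly with $z$. Fix $q=6+\lceil8/\gamma\rceil$, and put $a_j(z)=16^j\sin^2(4^{-j}z)$ for $j\ge0$.

**Lemma 5** (Multiscale one-sided priors). *There are a probability density $\nu_0$ supported on $(-\infty,0]$ and real functions $h_j$, with gap $2^{-j-1}$ and $\int|h_j|\le C2^{-(q-1)j}$, such that*

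$$\nu_z=\nu_0+\sum_{j\ge0}a_j(z)h_j$$

*is a probability density for every real $z$. Moreover,*

$$\int_1^\infty\nu_z(\theta)\,d\theta\ge c\sin^2z,\qquad \int_0^\infty\theta^2\nu_z(\theta)\,d\theta\le Cz^2.$$

*Proof.* On the closed upper half-plane, with the principal square root, define

$$\psi(\theta)=\theta\{1-(1+\sqrt\theta)^{-2}\}^{2q},\qquad G_j(\theta)=\frac{1-e^{\mathrm i\psi(2^{-j}\theta)}}{\theta^q}.$$

Since $|1+\sqrt\theta|^2\ge1+|\theta|$, the difference $\psi(\theta)-\theta$ is bounded. Near zero, $\psi(\theta)=O(|\theta|^{q+1})$. So $G_j$ is continuous on the closed half-plane, analytic in its interior, and satisfies

$$|G_j(\theta)|\le C(2^j+|\theta|)^{-q},\qquad |G_j(\theta)-G_{j+1}(\theta)|\le C|\theta|^{-q}e^{-2^{-j-1}\operatorname{Im}\theta}.$$

Closing contours in the upper half-plane gives $\int_{\mathbb R}G_j=0$. It also gives $\int_{\mathbb R}\phi\,(G_j-G_{j+1})=0$ for $\phi\in\mathcal B_{2^{-j-1}}$.

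Let $H_j=\operatorname{Re}G_j$ on $\mathbb R$. The classes $\mathcal B_D$ are closed under $\phi(z)\mapsto\overline{\phi(\bar z)}$, so $H_j-H_{j+1}$ has gap $2^{-j-1}$. Since $\psi$ is real on the positive axis,

$$H_j(\theta)=\{1-\cos\psi(2^{-j}\theta)\}/\theta^q\ge0\qquad(\theta>0).$$

For a small $\eta>0$, set

$$h_j=\eta(H_j-H_{j+1}),\qquad \nu_0(\theta)=(q-5)(1+|\theta|)^{4-q}\mathbf 1\{\theta<0\}.$$

For real $z$, the inequality $|\sin4t|\le4|\sin t|$ shows that $a_j(z)$ increases to $z^2$. Also $a_j(z)\le16^j$. Summation by parts, with $a_{-1}=0$, gives

$$\nu_z-\nu_0=\eta\sum_{j\ge0}\{a_j(z)-a_{j-1}(z)\}H_j .$$

The right side has integral zero. Its absolute value is at most $C\eta\sum_j16^j(2^j+|\theta|)^{-q}\le C\eta(1+|\theta|)^{4-q}$. Hence $\nu_z\ge0$ on the negative axis when $\eta$ is small. On the positive axis all summands are nonnegative, and

$$\eta\sin^2(z)H_0(\theta)\le\nu_z(\theta)\le Cz^2(1+\theta)^{-q}.$$

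Since $\int_1^\infty H_0>0$, both integral bounds follow. $\square$

We turn $\theta$ into a success probability through

$$g(\theta)=\frac12+\int_0^\theta\frac{1-\cos t}{\pi t^2}\,dt .$$

This function belongs to $\mathcal B_1$ and increases from $0$ to $1$ on $\mathbb R$. It satisfies $t/7\le g(t)-1/2$ on $[0,1]$ and $g(t)-1/2\le t$ on $[0,\infty)$. For complex $\theta$,

$$|g(\theta)|+|1-g(\theta)|\le\cosh(\operatorname{Im}\theta). \tag{4}$$

To see this, let $\mathsf T_j$ be the Chebyshev polynomial. The function $\mathsf T_j(2g-1)$ lies in $\mathcal B_j$ and is bounded by one on $\mathbb R$. Thus $\sinh\{j\mathcal G(g(\theta))\}\le|\mathsf T_j(2g(\theta)-1)|\le e^{j|\operatorname{Im}\theta|}$, and $j\to\infty$ gives (4).

**Definition 4** (Cell prior). *Fix $\delta\in(0,1]$. Given $z\in\mathbb R$, draw $\theta_1,\dots,\theta_{K-1}$ independently from $\nu_z$. Set $\mu_a=g(\delta\theta_a)$ for $a<K$, $\mu_K=1/2$, and $Z=\max_a\mu_a-1/2$. Given also $s\ge0$, draw independent Poisson counts with means $s\mu_a/K$ and $s(1-\mu_a)/K$ for each arm. Write $Q_{s,z}$ for the law of this table after integrating out the means.*

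**Lemma 6** (Outer priors). *There are constants $\tau,c_1,C_1>0$ and probability laws $\rho_+,\rho_-$ for $z$ such that $\rho=\rho_+-\rho_-$ has gap $D=\tau\sqrt K$ and, for every $\delta\in(0,1]$,*

$$E_{\rho_+}Z-E_{\rho_-}Z\ge c_1\delta,\qquad E_{\rho_\pm}Z^2\le C_1^2\delta^2 .$$

*Proof.* Since $0\le Z\le\delta\max_a(\theta_a)_+$, Lemma 5 gives $E_zZ^2\le CK\delta^2z^2$. Thus $\Phi(z)=E_zZ/\delta$ satisfies $0\le\Phi(z)\le C\sqrt K|z|$. At $z=\pm K^{-1/2}$, each $\theta_a$ exceeds one with probability at least $c/K$. So $\Phi(\pm K^{-1/2})\ge c'$ for a constant $c'>0$.

Let $\rho_0$ put mass $1$ at each of $\pm K^{-1/2}$ and mass $-2$ at zero. The measure $\tilde\rho=\rho_0-\rho_0*\Theta_{2D}$ has gap $D$, and in particular total mass zero. For $\tau\le1/2$, Taylor's theorem bounds the density of the second term:

$$|\rho_0*\Theta_{2D}(z)|\le C\tau^2D(1+D|z|)^{-4}.$$

Consequently $\int\Phi\,d\tilde\rho\ge2c'-C\tau\ge c'$ for small $\tau$. Also $4\le\|\tilde\rho\|\le C$ and $\int Kz^2\,d|\tilde\rho|\le C$. Take $\rho_\pm$ to be the normalized positive and negative parts of $\tilde\rho$. $\square$

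**Lemma 7** (Reduction to one cell). *There is a constant $A\ge3$ with the following property. Let $s_0\ge An/d$. Let $\sigma$ be a signed measure on $[s_0,L^2s_0]$ with $\|\sigma\|=1$ and total mass at least $1/2$. Suppose*

$$\Big\|\iint Q_{s,z}\,\frac{s_0}s\,\sigma(ds)\,\rho(dz)\Big\|\le e^{-AL}. \tag{5}$$

*Then every estimator has worst-case risk at least $c\delta^2$ over laws with $\pi_{ax}=1/K$. If $\sigma$ is the point mass at $s_0$, laws with $p_x=1/d$ suffice.*

*Proof.* Draw $s_1,\dots,s_d$ independently from $(s_0/s)|\sigma|(ds)$, placing the remaining probability at zero. Then $Es_x=s_0$. Under the prior $+$, draw $z_x$ from $\rho_+$ where $\sigma$ is positive and from $\rho_-$ where it is negative. Under the prior $-$, exchange these roles. Use $z_x=0$ if $s_x=0$.

Generate the cells independently as in Definition 4. By (5), the two laws of the full data differ by at most $de^{-AL}$ in norm. By Lemma 6,

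$$E_+(s_xZ_x)-E_-(s_xZ_x)\ge s_0c_1\delta/2 .$$

Let $\Sigma=\sum_xs_x$, and let $N\sim\mathrm{Pois}(\Sigma)$ be the total count. Put the observations in uniformly random order. Given the parameters and $N$, they are i.i.d. from a law with $p_x=s_x/\Sigma$ and $\pi_{ax}=1/K$. Its value is $1/2+\bar Z$, where $\bar Z=\sum_xs_xZ_x/\Sigma$. Set $\bar Z=0$ if $\Sigma=0$. Given the masses, $N$ is independent of $\bar Z$, and Jensen's inequality bounds the conditional mean of $\bar Z^2$ by $C_1^2\delta^2$.

Apply an estimator $\widehat V$ with worst-case risk $R$ to the first $n$ observations, and put

$$\Xi=\frac{N\mathbf 1\{N\ge n\}}{ds_0}\Big(\widehat V-\frac12\Big).$$

We have $E_\pm(N\bar Z)=\sum_xE_\pm(s_xZ_x)$ and $0\le E_\pm(N\mathbf 1\{N<n\}\bar Z)\le nC_1\delta$. Also $EN=ds_0$. Therefore

$$E_+\Xi-E_-\Xi\ge c_1\delta/2-C_1\delta/A-2\sqrt R .$$

Next, $EN^2=E\Sigma+E\Sigma^2\le2L^2(ds_0)^2$, so $E_\pm\Xi^2\le4L^2(R+C_1^2\delta^2)$. The Cauchy–Schwarz inequality and $L^2d\le e^{3L}$ give

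$$E_+\Xi-E_-\Xi\le\{(E_+\Xi^2+E_-\Xi^2)\,de^{-AL}\}^{1/2}\le(8e^{3-A})^{1/2}(\sqrt R+C_1\delta).$$

For large $A$, the last two displays force $\sqrt R\ge c\delta$. $\square$

**Lemma 8** (Mass prior). *Let $0<s_0\le L/2$, and let $J,k$ be positive integers with $k\ge6J\sqrt{s_0/L}+2$. There is a signed measure $\sigma$ on $[s_0,L]$ with $\|\sigma\|=1$, total mass at least $1/2$, and $\int s^j\,d\sigma=0$ for $k\le j\le J$.*

*Proof.* Let $P$ lie in the span of these monomials, and suppose $|P-1|<1/2$ on $[s_0,L]$. On the circle $|s|=es_0$,

$$\frac{|s-s_0|+|L-s|}{L-s_0}\le1+\frac{18s_0}L .$$

After an affine change of variable, (2) gives $|P|\le2e^{6J\sqrt{s_0/L}}$ on this circle. The maximum principle for $P(s)/s^k$ then gives $|P(s_0)|\le2e^{-2}<1/2$, a contradiction. So the constant $1$ has uniform distance at least $1/2$ from the span. The Hahn–Banach and Riesz theorems supply $\sigma$. $\square$

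## C Verification note

The proofs have not been machine-checked. Their external inputs are classical facts from analysis and probability, stated where they are used. No earlier minimax theorem or result about quantum algorithms is assumed.

## D Proofs of the main results

*Proof of Proposition 1.* We construct $f$ as the expectation of an auxiliary random experiment indexed by $u\in[0,1]^{2K}$.

1. *Jackson draws.* For an integer $k\ge1$, let $T$ have density proportional to $\{\sin(kt/2)/\sin(t/2)\}^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $2(k-1)$, and $ET^2\le C/k^2$ [DeVore and Lorentz, 1993, Chapter 7].

   A *draw of order $k$* at $w=(1+\cos\theta)/2$ is the variable $\{1+\cos(\theta+T)\}/2$. Its mean squared distance from $w$ is at most $C/k^2$. Its law is a polynomial in $w$ of degree at most $2(k-1)$, with signed measures as coefficients. Hence the expectation of a bounded function of independent draws is a polynomial, and the degrees add.

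2. *Votes.* Let $I'$ be the least nonnegative integer with $8^{I'}\ge mW$. Fix $t\in\mathbb R$ and a scale $0\le i\le I'$. To produce a vote for arm $a$, take independent draws $\xi_0,\xi_1$ of order $\lceil A_0m2^{-i}\rceil$ at $u_{a0},u_{a1}$. The vote is positive if $\xi=\xi_1/(\xi_0+\xi_1)$ exceeds $t+8^i/m$. By (3), we can choose $A_0=A_0(\zeta)$ so that
$$E\{\xi-\mu_a(u)\}^2\le\frac{4^i}{1000m^2}\qquad\text{whenever }u_{a0}+u_{a1}\ge\zeta. \tag{6}$$

   Generate votes independently for all arms and scales. At scale $i$, set $b_{aj}=1$ if, for every $l\le j$, at least $l$ of the first $2l-1$ votes of arm $a$ are positive. Otherwise set $b_{aj}=0$. Let $F_{i,t}$ be the polynomial of Lemma 1 evaluated at these bits, and define
$$f(u)=t_0+\int_{t_0}^{t_0+W}\Big(1-E_u\prod_{i=0}^{I'}F_{i,t}\Big)dt .$$
   The range property follows from $0\le F_{i,t}\le1$.

3. *Thresholds above the maximum.* Assume the hypotheses of the accuracy claim, and write $M=M(u)$. Let $x=m(t-M)\ge0$. By (6), each vote at scale $i$ is positive with probability at most $p=4^i/\{1000(x+8^i)^2\}$. Thus $Eb_{aj}\le(4p)^j$, and Lemma 1 gives
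$$E(1-F_{i,t})\le16\sum_j9^{j-1}(4p)^j\le\frac{4^i}{(x+8^i)^2}.$$
   It follows that $\int_M^\infty(1-E\prod_iF_{i,t})\,dt\le m^{-1}\sum_i2^{-i}\le2/m$.

4. *Thresholds below the maximum.* Suppose $m(M-t)\ge2\cdot8^i$. A vote of a best arm at scale $i$ fails to be positive with probability at most $1/1000$. Its bit $b_{aJ}$ therefore vanishes with probability at most $\sum_{l\ge1}(4/1000)^l$. Lemma 1 gives $EF_{i,t}\le1/16$.

   The same holds at all smaller scales, so the expected product is at most $16^{-i-1}$. Since $m(M-t_0)\le8^{I'}$,
$$\int_{t_0}^ME\prod_iF_{i,t}\,dt\le\frac1m\Big(2+\sum_{i\ge0}2\cdot8^{i+1}16^{-i-1}\Big)=\frac4m.$$
   Together with step 3, this gives $-4/m\le f(u)-M\le2/m$.

5. *Expansion.* Expand $1-\prod_iF_{i,t}$ into monomials in the bits. The coefficients do not depend on $t$, and their absolute sum is at most $1+e^{C\sqrt K(I'+1)}\le(2+mW)^{C_0\sqrt K}$. Let $P_\alpha$ be the expectation of one monomial, averaged over $t\in[t_0,t_0+W]$. It takes values in $[0,1]$ on the cube.

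   Let $l_{ai}$ be the largest level of arm $a$ that occurs in this monomial at scale $i$, or zero if none occurs. Lemma 1 gives
$$\sum_al_{ai}\le\sum_al_{ai}^2\le216\sqrt K\sum_{l\ge1}l^23^{-l}\le C\sqrt K.$$
   By step 1, the degree of $P_\alpha$ in $u_{ay}$ is at most $4A_0m\sum_i2^{-i}l_{ai}$. The triangle inequality for $\|\cdot\|_1$ and $\|\cdot\|_2$ gives both degree bounds. $\square$

*Proof of Theorem 1.* The risk is at most one, so assume $n\ge dK/L$.

1. *Poisson model.* Averaging over the randomization cannot increase the risk. The event $N^\circ>n$ has probability at most $2/n\le Cr_1$. We may therefore treat the three samples as independent Poisson tables, independent across cells.

   In a fixed cell, each table has means $v_{ay}=\bar n\,\mathbb P(x,a,y)$, with total $s=\bar np_x$. Write $M=M(v)$, so that the target of $T=T_x$ is $sM$. If $s=0$, then $T=0$, so assume $s>0$. Put $\Delta=\sum_{a,y}|\widetilde N_{ay}-v_{ay}|$. By (3) and the Cauchy–Schwarz inequality,
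$$|\tilde s-s|\le\Delta,\qquad s|\widetilde M-M|\le K\Delta/\epsilon,\qquad E\Delta^2\le2Ks. \tag{7}$$
   If $d<d_0$, then $d$ and $K$ are bounded, and (7) gives risk at most $C/n\le Cr_1$. Now let $d\ge d_0$.

2. *A crude second moment.* In a light cell, $|T-sM|\le B+S+\Delta$. In a heavy cell, averaging $(T-sM)^2$ over $N'$ gives $s\widehat M^2+s^2(\widehat M-M)^2$. Here
$$|\widehat M|\le1+B,\qquad |\widehat M-M|\le|\widetilde M-M|+Bh,\qquad sh\le C\sqrt{KL\tilde s}+\Delta.$$
   Using (7) and $K\le2L^2$, we obtain
$$E(T-sM)^2\le CL^6e^{L/2}(1+s). \tag{8}$$

3. *Good pilots.* Call the pilot good if each entry and the total lie within $4\sqrt{L\cdot\text{mean}}+8L$ of their means. Bernstein's inequality for Poisson variables bounds the failure probability by $(4K+2)e^{-8L}$. By (8) and the Cauchy–Schwarz inequality, bad pilots contribute at most $Ce^{-3L}\sqrt{1+s}$ to the bias.

   A good pilot has $|\tilde s-s|\le s/4+S/8$. So $s\le S/2$ in a light cell, and $2\tilde s/5\le s\le2\tilde s$ in a heavy cell. In steps 5 and 6 we condition on a good pilot.

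4. *Lifting and clipping.* Bernoulli's inequality gives $\log(1+41j/\Lambda)\le(1+41j/m)\log(1+m/\Lambda)$. Combine this with Proposition 1, Lemma 2 and Minkowski's inequality. If all entries of $v/\Lambda$ are at most $1/2$, then
$$E(\mathcal U_\Lambda f_{m,t_0,W}-t_0)^2\le W^2\exp\big[C\sqrt K\{\log(2+mW)+m\log(1+m/\Lambda)\}\big]. \tag{9}$$
   If they are at most $U/2$, add $m\log(4U)$ inside the braces. We also use
$$|\Pi_{[b-R,\,b+R]}(t)-t|\le(t-b)^2/R. \tag{10}$$

5. *Heavy cells.* The entries of $v/\Lambda$ are at most $1/2$, and its row sums are at least $\epsilon^2/10\ge\zeta$. By (3), the pilot error in an arm with mean count $w$ is at most $\min\{1,6\sqrt{L/w}+16L/w\}\le22\sqrt{L/w}$. Hence $|\widetilde M-M|\le h$, and the accuracy claim of Proposition 1 applies.

   Put $t=\sqrt{\ell/\Lambda}$. Since $\log(1+t)\ge t/(1+t)$, we have $m/\Lambda\le t(1+t)$ and $m\le\ell+\sqrt{\ell\Lambda}$. Therefore $m\log(1+m/\Lambda)\le2\kappa\ell$ and $mh\le CL$. The exponent in (9) is at most
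$$C\kappa L+C\sqrt K\log(2+L), \tag{11}$$
   with $C$ independent of $\kappa$. By (1), the second term is $o(L)$.

   Choose $\kappa$ small and then $d_0$ large, so that the lift has second moment about $\widetilde M$ at most $h^2e^{L/8}$. By (10) and $\Lambda\ge s/K$, the conditional bias of $T$ is at most
$$\frac{4s}m+she^{-L/8}\le C\,\mathfrak b(s),\qquad \mathfrak b(s):=\sqrt{\frac{sK}L}+\frac KL+\frac s\ell\log\Big(1+\sqrt{\frac{K\ell}s}\Big).$$

6. *Light cells.* Enlarge $d_0$ so that $\kappa\ell\ge1$. Lemmas 2 and 3 give $E(\mathcal U_S\omega_i)^2\le S^2e^{C\kappa L}$. For $f_i$, use (9) with $U=4^i$. Since $m_i/\Lambda_i\le K4^i$ and $m_i(1+i+\log K)\le\kappa\ell$, the exponent is again bounded as in (11).

   The two lifts in each summand are independent. For small $\kappa$ and large $d_0$, the unclipped sum thus has second moment at most $e^{L/8}$. By (10), clipping changes its mean by at most $e^{-L/8}\le CK/L$. Since $s\le S$, we have $\log K\le C\log(1+\sqrt{K\ell/s})$. Lemma 3 therefore bounds the conditional bias by $C\mathfrak b(s)$.

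7. *Summation.* Steps 3, 5 and 6 give $|ET-sM|\le C\mathfrak b(s)$. The function $\mathfrak b$ is concave, because its last term is a perspective of the concave function $t\mapsto\log(1+\sqrt t)$. Since the cell totals sum to $\bar n$ and $r_1\le1$, the bias of $\sum_xT_x/\bar n$ is at most
$$C\,\frac d{\bar n}\,\mathfrak b(\bar n/d)\le C(\sqrt{r_1}+\sqrt{r_2}).$$
   By independence, (8) and $d\le nL$, its variance is at most
$$CL^6e^{L/2}(d+\bar n)/\bar n^2\le CL^7e^{L/2}/n\le Cr_1.$$
   Projection onto $[0,1]$ cannot increase the error. $\square$

*Proof of Theorem 2.* Take $\rho$ and $D=\tau\sqrt K$ from Lemma 6, and $A$ from Lemma 7.

1. *Known masses.* Let $\sigma$ be the point mass at $s_0=An/d$, and put $\lambda_0=s_0/K$. For a large constant $A'\ge A$, define
$$Y=A'\ell,\qquad y=\operatorname{arccosh}(1+Y/\lambda_0),\qquad \delta=\min\{1,c_0y/(8Y)\}.$$
   Since $y\ge\log(1+\sqrt{Y/\lambda_0})$, we have $\delta^2\ge c\min\{1,r_2\}$. It remains to check (5).

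   Let $P_\mu=\mathrm{Pois}(\lambda_0\mu)\otimes\mathrm{Pois}\{\lambda_0(1-\mu)\}$. Its atoms are entire functions of $\mu$, and for complex $\mu$,
$$\|P_\mu\|=\exp\{\lambda_0(|\mu|+|1-\mu|-1)\}.$$
   By (4) and $\cosh(2^{-j}y)-1\le4^{-j}(\cosh y-1)$, we have $\|P_{g(\delta\theta)}\|\le e^{4^{-j}Y}$ on the strip $|\operatorname{Im}\theta|<2^{-j}y/\delta$. Lemma 4, applied to $h_j$, gives
$$\Big\|\int P_{g(\delta\theta)}h_j(\theta)\,d\theta\Big\|\le C2^{-(q-1)j}e^{-3\cdot4^{-j}Y}.$$

   On the strip $|\operatorname{Im}z|<Y$, we have $|a_j(z)|\le16^je^{2\cdot4^{-j}Y}$. So $\bar P_z=\int P_{g(\delta\theta)}\nu_z(\theta)\,d\theta$ extends analytically to this strip. Using $e^{-t}\le Ct^{-(q-6)/2}$,
$$\|\bar P_z\|\le1+C\sum_{j\ge0}2^{-(q-5)j}e^{-4^{-j}Y}\le1+CY^{-(q-6)/2}.$$

   By (1), $Y\ge A'L^{\gamma/2}/\sqrt2$ and $K\le2L^2$. Our choice of $q$ makes the last bound at most $1+1/K$ when $A'$ is large. Hence $Q_{s_0,z}=\bar P_z^{\otimes(K-1)}\otimes P_{1/2}$ has norm at most $e$ on the strip. A second use of Lemma 4 gives
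$$\Big\|\int Q_{s_0,z}\,\rho(dz)\Big\|\le2e^2e^{-c_0\tau A'L}\le e^{-AL}$$
   for large $A'$. Lemma 7 proves the first claim.

2. *Unknown masses in large samples.* It remains to prove the bound $c\min\{1,r_1\}$. If $An/d>L/2$, then $t=\sqrt{d\sqrt KL/n}\le CK^{1/4}$. Thus
$$r_2\ge\frac K{L^2}\,\frac{t^2}{(1+t)^2}\ge cr_1,$$
   and step 1 suffices.

3. *Unknown masses in small samples.* Suppose $An/d\le L/2$. Put
$$s_0=\max\{An/d,1/L\},\qquad J=\lceil(A+15)L\rceil,\qquad k=\lceil6J\sqrt{s_0/L}\rceil+2,$$
   and $\delta=\min\{1,D/(4k)\}$. Then $s_0\le L/2$, $L\le L^2s_0$ and $k\le C\sqrt{s_0L}$. In particular, $\delta^2\ge c\min\{1,r_1\}$.

   Take $\sigma$ from Lemma 8, and let $\sigma'=(s_0/s)\sigma$. Given that a cell contains $N$ observations, its table has a law $R_{N,z}$ that does not depend on $s$. The left side of (5) equals
$$\sum_{N\ge0}\Big|\int e^{-s}\frac{s^N}{N!}\,\sigma'(ds)\Big|\cdot\Big\|\int R_{N,z}\,\rho(dz)\Big\|. \tag{12}$$

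   Suppose $N\le k$. Each atom of $R_{N,z}$ is a constant times $\prod_{a<K}\int\phi_a\{g(\delta\theta)\}\nu_z(\theta)\,d\theta$, where $\phi_a$ is a polynomial of degree $N_a$ and $\sum_aN_a\le N$. The function $\phi_a\{g(\delta\,\cdot)\}$ lies in $\mathcal B_{N_a\delta}$. So only those $h_j$ with $2^{-j-1}<N_a\delta$ contribute to the $a$th factor.

   For those indices, $a_j$ has exponential type $2\cdot4^{-j}\le4N_a\delta$. Since $\sum_j16^j\int|h_j|<\infty$, the $a$th factor lies in $\mathcal B_{4N_a\delta}$ as a function of $z$. The product lies in $\mathcal B_{4k\delta}\subset\mathcal B_D$, so $\rho$ annihilates it. Thus the terms of (12) with $N\le k$ vanish.

   For $N>k$, expand $e^{-s}$ in its power series. The moments of $\sigma'$ of orders $k+1,\dots,J$ vanish, and $\|\sigma'\|\le1$. Since $J\ge2e^2L$, the remaining terms of (12) sum to at most
$$2\sum_{j>J}\frac{(2L)^j}{j!}\le2\sum_{j>J}e^{-j}\le e^{-AL}.$$
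   Lemma 7 completes the proof. $\square$

*Proof of Theorem 3.* Laws with $\pi_{ax}=1/K$ satisfy Assumption 2. Combine Theorems 1 and 2. $\square$

*Proof of Theorem 4.* With $t=n/(dL)$,

$$r_1+r_2=\frac K{L^2}\Big\{\frac1t+\log^2\big(1+K^{1/4}t^{-1/2}\big)\Big\}.$$

The squared logarithm is at most $C\{\log^2(eK)+1/t\}$, which gives the first row of the table. For $\log^{-2}(eK)\le t\le\sqrt K$, it has order $\log^2(e\sqrt K/t)$ and is at least $c/t$. For $t\ge\sqrt K$, it has order $\sqrt K/t$. These give the other two rows.

Consistency requires $r_1\to0$. Conversely, suppose $r_1\to0$. On subsequences with bounded $L$, the number of arms is bounded and $r_2\le\sqrt K\,r_1\to0$. On subsequences with $L\to\infty$, (1) gives $r_2\le C\{r_1+K\log^2(eK)/L^2\}\to0$. $\square$
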